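# Small Queries Decide Projectivity in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Logic Network (MLN) is projective if the probability of every query is independent of the domain size. In practice, queries mention only a few objects, and the same is true of the statistics used in learning. We ask whether one obtains more models by requiring size independence only for small queries. For MLNs over unary and binary predicates with at most $k$ variables per formula, we show that one does not. If the marginal on $k$ objects is the same for infinitely many domain sizes, then the MLN is projective, and it is a Relational Block Model (RBM). It is even enough that this marginal approaches a strictly positive distribution faster than $n^{-k/2}$ along some sequence of sizes $n$. In the other direction, for every $A$ we construct a non-projective MLN all of whose marginals converge to those of an RBM at rate $O(n^{-A})$. Finally, we show that projectivity is necessary for the sub-sample likelihood to be Fisher consistent in the class of $k$-variable MLNs.

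## 1 Introduction

A Markov Logic Network [16] specifies one distribution for each domain size, and the probability it gives to a fixed query usually changes with that size [13,15]. Projectivity [5,18] is the requirement that this never happens. Malhotra and Serafini [12] showed that the projective two-variable MLNs are exactly the Relational Block Models. In these models, links are independent once the attributes of the objects are known.

Projectivity concerns queries on arbitrarily many objects, which seems to be much more than applications need. A user of a three-variable model of friendship may only ask about pairs and triples, and weight learning only looks at triples. Such a user could hope for a model in which triples behave identically at every domain size, while larger substructures carry dependencies that no block model has. So we ask:

> *If small queries do not depend on the domain size, can large queries still depend on it?*

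In this paper we answer the question for quantifier-free MLNs with real weights over unary and binary predicates, with any number $k$ of variables. Size independence of the queries on $k$ objects implies size independence of all queries (Theorem 1). The result is quantitative: the $k$-object marginal of a non-projective MLN eventually stays at distance at least $cn^{-\alpha_k}$ from any given strictly positive distribution, where
$$\alpha_2=\alpha_3=1,\qquad \alpha_k=k/2\quad(k\ge4).$$
The exponent is optimal for $k=2,3,4,8$. Moreover, no exponent works for all $k$ (Theorem 2). Thus non-projective MLNs can imitate a block model to every polynomial accuracy, but none does so to superpolynomial accuracy.

After reviewing related work and background, we put MLNs in a normal form and prove the main theorem. We then construct the almost projective MLNs. Next we compare the result with the two-variable characterization and test its hypotheses on examples. We finish with a consequence for learning. One lemma is proved in the Appendix.

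## 2 Related Work

Shalizi and Rinaldo [18] characterize the exponential families that are projective for all parameter values. Jaeger and Schulte give a syntactic sufficient condition for MLNs [5] and a representation of all projective families [6]. The closest work to ours is [12], which treats individual weight vectors in the two-variable fragment. Weitkämper [20] relates RBMs to probabilistic logic programs and proposes the study of projective MLNs with more variables. These characterizations all assume consistency of the marginals of every size. Our hypothesis concerns one marginal, of fixed size, and may hold only approximately and only along a subsequence.

A second line of work studies the limits of query probabilities in MLNs [10,13,15,19]. We bound from below the speed at which a strictly positive limit can be approached. Kuželka et al. [11] transfer small marginals between domains by fitting new weights at each size. Theorem 1 shows that, outside RBMs, one set of weights can serve only finitely many sizes.

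Our result resembles quasirandomness theorems [4], in which a few small subgraph densities determine all the others. Here the densities are not prescribed, and only their stability is assumed. We estimate a partition function by balancing energy against entropy, as in [2], but with unscaled weights. The entropy formula behind Lemma 2 is known for exchangeable graphs [1,7]. The decomposition in Lemma 3 is the Hoeffding decomposition of generalized $U$-statistics [8]. Section 6 uses classical facts about Krawtchouk polynomials, quadrature and Edgeworth expansions.

## 3 Background

**Worlds.** We fix a finite relational language with equality and without constants or function symbols. Predicates are unary or binary unless stated otherwise. An *$n$-world* $\omega$ is an interpretation on $[n]=\{1,\dots,n\}$, and $\omega{\downarrow}S$ is its restriction to $S\subseteq[n]$. We write $\omega_S$ for the truth values of the ground atoms whose set of arguments is exactly $S$. Thus $\omega_{\{a\}}$ is the *1-type* of $a$, and $\omega_{\{a,b\}}$ is the *2-table* of the pair.

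**Markov Logic Networks.** A *$k$-variable MLN* $\Phi$ is a finite set of pairs $(\phi,w)$, where $\phi$ is quantifier-free with at most $k$ variables and $w\in\mathbb R$. Let $N(\phi,\omega)$ count the true groundings of $\phi$ in $\omega$. Then
$$P^{(n)}_\Phi(\omega)=\frac{e^{H(\omega)}}{Z(n)},\qquad H(\omega)=\sum_{(\phi,w)\in\Phi}w\,N(\phi,\omega).$$
We call $H$ the *energy*.

**Projectivity.** We write $P{\downarrow}[m]$ for the marginal of $P$ on $m$-worlds, $\|\cdot\|$ for total variation distance, and $\operatorname{Ent}$ for Shannon entropy. A family $(P^{(n)})$ of exchangeable (isomorphism-invariant) distributions is *projective* if $P^{(n)}{\downarrow}[m]=P^{(m)}$ whenever $m\le n$.

An *RBM* [12] draws the 1-types independently from a fixed distribution. It then draws the 2-tables independently, each from a distribution determined by the two 1-types. Every RBM is projective.

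**The AHK Representation.** We use the Aldous–Hoover–Kallenberg theorem in the following form [6,9]. Let $\mu$ be a projective family over predicates of arity at most $r$. Let $U_T$, for $T\subset\mathbb N$ with $0\le|T|\le r$, be independent uniform variables on $[0,1]$. Then $\mu$ is the law of a random world in which each $\omega_S$ is a measurable function of $(U_T)_{T\subseteq S}$, and these functions commute with relabelling of the objects. We put $\mathcal F_S=\sigma(U_T:T\subseteq S)$. By independence, conditioning on $\mathcal F_S$ and then on $\mathcal F_{S'}$ is the same as conditioning on $\mathcal F_{S\cap S'}$.

**Two Inequalities.** Shearer's inequality [3] says that if each coordinate of a random vector belongs to at least $t$ members of a family of subvectors, then the entropies of these subvectors sum to at least $t$ times the entropy of the vector. Hölder's inequality gives, for a nonzero random variable $V\in L^4$,
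$$\|V\|_1\ge\|V\|_2^3\,/\,\|V\|_4^2.\tag{1}$$

## 4 Markov Logic Networks: An Interaction Normal Form

**Lemma 1.** *For predicates of any arity, the energies of $k$-variable MLNs are exactly the functions*
$$H(\omega)=\sum_{j=1}^k\ \sum_{S\subseteq[n],\,|S|=j}g_j(\omega{\downarrow}S),\tag{2}$$
*where each $g_j$ is an isomorphism-invariant real function on $j$-worlds that does not depend on $n$.*

*Proof.* Let $g_j(\eta)$ be the total weight of the groundings that are true in $\eta$ and use all of its $j$ objects. Grouping groundings by the set of objects they use gives (2). Conversely, for each $j$-world $\eta$, take the formula saying that $x_1,\dots,x_j$ are distinct and realize $\eta$, with weight $g_j(\eta)/j!$. ∎

Adding a constant to some $g_j$ rescales $Z(n)$ and leaves every $P^{(n)}_\Phi$ unchanged.

**Definition 1.** The *degree* of $\Phi$ is the largest $j$ for which $g_j$ is not constant, or $0$ if there is none. Following [12], let $s_i$ be the value of $e^{g_1}$ on the 1-type $i$. Let $t_{ijl}$ be the value of $e^{g_2}$ on the 2-world with 1-types $i,j$ and 2-table $l$, and put $f_{ij}=f_{ji}=\sum_l t_{ijl}$.

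Suppose that the degree is at most two. Summing over the 2-tables shows that the vector of 1-types has law
$$P^{(n)}_\Phi(x_1,\dots,x_n)\ \propto\ \prod_a s_{x_a}\prod_{a<b}f_{x_ax_b}.\tag{3}$$
Given this vector, the 2-tables are independent with probabilities $t_{ijl}/f_{ij}$. Hence $\Phi$ is an RBM when all $f_{ij}$ are equal, as shown in [12].

## 5 Projectivity from Small Queries

The proof estimates $\log Z(n)$ in two ways, both in terms of a limit $\mu$ of the marginals. If the small marginals are stable, the expected energy under $P^{(n)}_\Phi$ is almost the same as under $\mu$. This gives an upper bound. But the energy fluctuates under $\mu$, and worlds of unusually high energy force $Z(n)$ above that bound.

The lemmas of this section concern predicates of arity at most $r$, for any $r\ge1$. Fix a projective family $\mu$ with an AHK representation, and let $\mathbb E$ denote expectation in this representation. For $|S|=r$, let $\ell_S$ be minus the logarithm of the conditional probability of the realized value of $\omega_S$, given $(U_T)_{T\subsetneq S}$. Since $\omega_S$ takes finitely many values, $\ell_S$ has moments of all orders. Put $\sigma=\mathbb E\,\ell_S$.

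**Lemma 2 (Entropy).** *Let $P^{(n)}$ be exchangeable distributions such that, along an infinite set of sizes $n$, we have $P^{(n)}{\downarrow}[m]\to\mu^{(m)}$ for every $m$. Along this set,*
$$\operatorname{Ent}(P^{(n)})\le\sigma\tbinom nr+o(n^r).$$

*Proof.* Let $r\le m\le n$. Each set of at most $r$ objects lies in at least $\binom{n-r}{m-r}$ of the $m$-subsets of $[n]$. By Shearer's inequality and exchangeability,
$$\frac{\operatorname{Ent}(P^{(n)})}{\binom nr}\le\frac{\operatorname{Ent}(P^{(n)}{\downarrow}[m])}{\binom mr}\longrightarrow\frac{\operatorname{Ent}(\mu^{(m)})}{\binom mr}.$$
Let $\bar U_T$ consist of the first $q$ binary digits of $U_T$. The variables $\bar U_T$ and $\omega_T$ with $T\subseteq[m]$ and $|T|<r$ have joint entropy $O_q(m^{r-1})$. Hence
$$\operatorname{Ent}(\mu^{(m)})\le O_q(m^{r-1})+\tbinom mr\operatorname{Ent}\big(\omega_{[r]}\mid(\bar U_T)_{T\subsetneq[r]}\big).$$
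Let $m\to\infty$ and then $q\to\infty$. By martingale convergence, the last conditional entropy tends to $\sigma$. ∎

**Lemma 3 (Fluctuations).** *Let $\Phi$ have degree $d>r$. Suppose that $\mu^{(d)}$ is strictly positive and that every $g_j$ has mean zero under $\mu^{(j)}$. Then there is $c>0$ such that, for all large $n$,*
$$\log Z(n)\ge\sigma\tbinom nr+c\,n^{d/2}.$$

*Proof.* Let $\omega$ be the random $n$-world of the representation, and put
$$G=H(\omega)+\sum_{|S|=r}(\ell_S-\sigma).$$
Then $\mathbb EG=0$. Given all $U_T$ with $|T|<r$, the realized world has conditional probability $\exp(-\sum_S\ell_S)$. So the conditional expectation of $\exp(H+\sum_S\ell_S)$ is the sum of $e^H$ over a subset of the $n$-worlds. Hence
$$\log Z(n)\ge\sigma\tbinom nr+\log\mathbb Ee^G.\tag{4}$$

Write $G=\sum_{1\le|S|\le d}G_S$, where $G_S$ is $g_{|S|}(\omega{\downarrow}S)$, plus $\ell_S-\sigma$ if $|S|=r$. For $T\subseteq S$ with $|S|=j$, define
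$$\psi_{j,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[G_S\mid\mathcal F_{T'}].$$
By symmetry, this depends on $S$ only through $j$. We have $G_S=\sum_{T\subseteq S}\psi_{j,T}$. The variable $\psi_{j,T}$ is $\mathcal F_T$-measurable, and its conditional expectation given $\mathcal F_{[n]\setminus\{v\}}$ vanishes for each $v\in T$. So a product of such variables has mean zero whenever some object occurs in exactly one of their index sets.

Put $V_{j,t}=\sum_{|T|=t}\psi_{j,T}$. By the last observation, sums with different $t$ are orthogonal, and
$$\|V_{j,t}\|_2^2=\tbinom nt\|\psi_{j,[t]}\|_2^2,\qquad\|V_{j,t}\|_4^4=O(n^{2t}).$$
The second estimate holds because four $t$-sets that cover each of their objects at least twice contain at most $2t$ objects.

Now $G=\sum_{t=0}^d\Theta_t$, where $\Theta_t=\sum_{j\ge\max(t,1)}\binom{n-t}{j-t}V_{j,t}$. If all $\psi_{j,[t]}$ vanish, then $\Theta_t=0$. Otherwise, let $j$ be the largest index with $\psi_{j,[t]}\ne0$. Its term dominates, so $\|\Theta_t\|_2$ and $\|\Theta_t\|_4$ both have exact order $n^{j-t/2}$. Since the $\Theta_t$ are orthogonal, $\|G\|_4=O(\|G\|_2)$. By (1), $\|G\|_1$ is at least a constant multiple of $\|G\|_2$.

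Jensen's inequality gives $\mathbb Ee^G\ge1$ and
$$\tfrac12\|G\|_1=\mathbb E\max(G,0)\le\log(1+\mathbb Ee^G)\le\log2+\log\mathbb Ee^G.$$
Consequently, for some $c>0$ and all large $n$,
$$\log\mathbb Ee^G\ge c\,n^{d-t/2}\qquad\text{whenever }\psi_{d,[t]}\ne0.\tag{5}$$
Since $d>r$, we have $G_{[d]}=g_d(\omega{\downarrow}[d])$. This variable is nonzero because $g_d$ is not constant and $\mu^{(d)}$ is strictly positive. So (5) applies for some $t\le d$, and (4) completes the proof. ∎

For $r=2$ and $d=3$, a gain of $n^{3/2}$ is too small to compare with the error in Lemma 2. This case includes transitivity rules, and it needs a stronger bound.

**Lemma 4 (Degree three).** *If $r=2$ and $d=3$, then Lemma 3 holds with $n^2$ in place of $n^{d/2}$.*

The proof is in the Appendix.

**Lemma 5 (Necessity).** *Let $\Phi$ have degree $d$. Suppose that either $d\ge2r$ and $a=d/2$, or $(r,d,a)=(2,3,1)$. Then every strictly positive distribution $\pi$ on $d$-worlds satisfies*
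$$\liminf_{n\to\infty}\ n^a\,\big\|P^{(n)}_\Phi{\downarrow}[d]-\pi\big\|>0.$$

*Proof.* Otherwise the distance is $o(n^{-a})$ along an infinite set of sizes. Pass to a subsequence along which every marginal converges. The limits form a projective family $\mu$ with $\mu^{(d)}=\pi$. Add constants to the $g_j$ so that they have mean zero under $\mu$. Then $g_j=0$ for $j>d$.

By (2), the expectation of $H$ under $P^{(n)}_\Phi$ is $o(n^{d-a})$. Also, $\log Z(n)$ equals this expectation plus $\operatorname{Ent}(P^{(n)}_\Phi)$. Since $d-a\ge r$, Lemma 2 gives
$$\log Z(n)\le\sigma\tbinom nr+o(n^{d-a}).$$
This contradicts Lemma 3 in the first case and Lemma 4 in the second. ∎

We can now prove the main result.

**Theorem 1.** *Let $k\ge2$, and let $\Phi$ be a $k$-variable MLN over unary and binary predicates. The following are equivalent.*

1. *$\Phi$ is projective.*
2. *The marginal $P^{(n)}_\Phi{\downarrow}[k]$ is the same for infinitely many $n$.*
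3. *For some strictly positive distribution $\pi$ on $k$-worlds, $\liminf_n n^{\alpha_k}\|P^{(n)}_\Phi{\downarrow}[k]-\pi\|=0$.*
4. *$\Phi$ has degree at most two and all $f_{ij}$ are equal. In particular, $\Phi$ is an RBM.*

*Proof.* Section 4 shows that 4 implies 1, and 1 implies 2 by definition. Every marginal of an MLN is strictly positive, so 2 implies 3.

Assume 3. The same rate of convergence then holds for all smaller marginals, with strictly positive limits. Apply Lemma 5 with $r=2$. It excludes every degree $d\ge4$, because then $\alpha_k\ge d/2$. It excludes $d=3$, because $\alpha_k\ge1$. So the degree is at most two.

Now regard each atom $R(x,x)$ as a unary predicate. By (3) and Lemma 1, the 1-types follow an MLN over a unary language with $g_2=\log f_{ij}$. Its marginal on two objects is within $o(1/n)$ of a strictly positive distribution along a subsequence. Lemma 5 with $r=1$ shows that its degree is not two. Hence all $f_{ij}$ are equal. ∎

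Theorem 1 also covers simple graphs, by taking $R(x,y)\oplus R(y,x)$ as the edge relation. Thus an exponential random graph model with fixed coefficients on counts of subgraphs with at most $k$ vertices is an Erdős–Rényi model as soon as its $k$-vertex marginal is the same for infinitely many sizes.

## 6 Almost Projective Markov Logic Networks

We now build non-projective MLNs whose marginals converge quickly to those of the uniform distribution $\mathsf U^{(n)}$, which is an RBM.

Encode the truth value of each atom as a sign $\pm1$. The sum of the signs of a predicate is a difference of two grounding counts, and $n=N(x=x,\omega)$. A product of grounding counts is the grounding count of a conjunction on disjoint variables. So every polynomial in $n$ and such sums is an energy, up to an additive constant.

To bound the distance of a fixed marginal from the uniform one, it suffices to bound the expectation of every nonempty product of its signs. The following standard fact does this.

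**Lemma 6.** *Let $M$ be the sum of independent uniform signs $x_1,\dots,x_N$. Then*
$$\mathbb E[x_1\cdots x_j\mid M]=N^{-j/2}\,K_{j,N}(M/\sqrt N).$$
*Here $K_{j,N}$ is a polynomial of degree $j$ with the parity of $j$, and its coefficients are bounded in $N$. The polynomial $K_{2,N}(y)$ is a multiple of $y^2-1$.*

*Proof.* The expectation is $e_j/\binom Nj$, where $e_j$ is the $j$-th elementary symmetric polynomial of the signs. The claims follow by induction from $e_0=1$, $e_1=M$ and $(j+1)e_{j+1}=Me_j-(N-j+1)e_{j-1}$. ∎

**Proposition 1.** *For $k\in\{2,3,4,8\}$ there is a non-projective $k$-variable MLN with $\|P^{(n)}_\Phi{\downarrow}[m]-\mathsf U^{(m)}\|=O(n^{-\alpha_k})$ for every fixed $m$.*

*Proof.* Take one predicate, with $N$ ground atoms and sign sum $M$.

For $H=-M^2$, the law of $M$ is symmetric and gives each value $y$ probability at most $e^{1-y^2}$. By Lemma 6, odd products of signs have mean zero and nonempty even products have mean $O(1/N)$. A unary predicate has $N=n$ and settles $k=2,3$. A binary predicate has $N=n^2$ and settles $k=4$.

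For $k=8$, take a binary predicate and $H=-(M^2-n^2)^2$. Since $M\equiv n\pmod2$, the values $M=\pm n$ are attained, and all other values have $H\le-4n^2$. So $M^2\ne N$ has probability at most $(2e^{-4})^{n^2}$. Odd products have mean zero, products of two signs have exponentially small mean, and the remaining nonempty products have mean $O(N^{-2})=O(n^{-4})$.

A projective family with these limits would be uniform, and these MLNs are not. ∎

**Theorem 2.** *For every positive integer $A$ there is an MLN $\Phi$ over binary predicates such that*
$$\|P^{(n)}_\Phi{\downarrow}[m]-\mathsf U^{(m)}\|=O(n^{-A})\ \text{ for every fixed }m,\qquad\|P^{(n)}_\Phi-\mathsf U^{(n)}\|\to1.$$
*In particular, $\Phi$ is not projective.*

*Proof.* We confine two sign sums to the nodes of a quadrature rule for the Gaussian distribution. Identify $\mathbb R^2$ with $\mathbb C$, and let $\gamma(z)=e^{-|z|^2/2}/2\pi$. A polynomial in $z$ means a real polynomial in its two coordinates.

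*Step 1: the uniform distribution.* For even $N$, let $M,M'$ be independent sums of $N$ uniform signs, and let $Y=(M+\mathrm iM')/\sqrt N$. Apply the local Edgeworth expansion [14, Ch. VII, Thm. 13] to each coordinate. It gives polynomials $F_N$, of degree at most some $D_0=D_0(A)$ and with bounded coefficients, such that uniformly for $y\in(2/\sqrt N)\mathbb Z[\mathrm i]$,
$$\mathsf U(Y=y)=\tfrac4N\big(\gamma(y)F_N(y)+O(N^{-A/2})\big).\tag{6}$$
For every fixed polynomial $p$ we also have
$$\int p\,\gamma\,F_N=\mathbb E_{\mathsf U}\,p(Y)+O(N^{-A/2}).\tag{7}$$
Indeed, in each coordinate the Edgeworth density is defined by expanding the characteristic function in powers of $N^{-1/2}$ and truncating after order $A$. Its moments are therefore the truncations of the true moments, which are polynomials in $1/N$.

*Step 2: the nodes.* Put $D=D_0+3A$. There are a finite set $\Lambda\subset\mathbb Q[\mathrm i]$ and weights $w_z>0$ such that
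$$\sum_{z\in\Lambda}w_z\,p(z)=\int p\,\gamma\qquad\text{whenever }\deg p\le D.\tag{8}$$
To see this, start from the Gauss–Hermite rule with $D+1$ nodes, which has positive weights. The weights that make $D+1$ nodes exact up to degree $D$ depend continuously on the nodes. So they stay positive when the nodes are moved to nearby rationals. Take the product of two such rules.

*Step 3: the MLN.* Choose an even $h>0$ with $h\Lambda\subset2\mathbb Z[\mathrm i]$. The language has two groups of $h^2$ binary predicates. Each group has $N=h^2n^2$ ground atoms, and the two sign sums are $M$ and $M'$. The lines
$$L_z=\{(x,x',t)\in\mathbb R^3:\ x+\mathrm ix'=hz(t+\mathrm i)\},\qquad z\in\Lambda,$$
are pairwise disjoint, because $t+\mathrm i\ne0$. For any two disjoint lines in $\mathbb R^3$, some affine function is $1$ on the first and $0$ on the second. Taking products and linear combinations, we obtain a polynomial $q$ that equals $\log(w_z/\gamma(z))$ on each $L_z$. Define
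$$H=q(M,M',n)-n^{2\deg q+3}\prod_{z\in\Lambda}\big|M+\mathrm iM'-hz(n+\mathrm i)\big|^2.$$

Put $\lambda=1+\mathrm i/n$. The product vanishes exactly when $Y\in\lambda\Lambda$, and all these values of $Y$ are attained for large $n$. In every other world the product is a positive integer, so $H\le-n^3/2$ for large $n$. There are $e^{O(n^2)}$ worlds, so $Y\notin\lambda\Lambda$ has probability $O(e^{-n^2})$ under $\Phi$. By (6), the event $Y\in\lambda\Lambda$ has uniform probability $O(n^{-2})$. This proves the second claim.

*Step 4: the moments.* By (6), the probabilities under $\Phi$ of the events $Y=\lambda z$ are proportional to
$$w_z\,e^{-|z|^2/(2n^2)}F_N(\lambda z)+O(n^{-A}).$$
Let $\deg p\le A$. Replace the exponential by its Taylor polynomial of degree $A$ in $|z|^2/(2n^2)$, apply (8), and restore the exponential under the integral. The Taylor remainder is at most $(|z|^2/n^2)^{A+1}$, so
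$$\sum_zw_z\,e^{-|z|^2/(2n^2)}F_N(\lambda z)\,p(\lambda z)=\int\gamma(\lambda z)F_N(\lambda z)\,p(\lambda z)\,dz+O(n^{-A}).$$
By a change of variables and (7), this equals $|\lambda|^{-2}\,\mathbb E_{\mathsf U}\,p(Y)+O(n^{-A})$. Dividing by the case $p=1$ gives
$$\mathbb E_\Phi\,p(Y)=\mathbb E_{\mathsf U}\,p(Y)+O(n^{-A}).\tag{9}$$

*Step 5: the marginals.* Given $Y$, the distributions $P^{(n)}_\Phi$ and $\mathsf U^{(n)}$ agree. By Lemma 6, a product of $j$ signs from the first group and $j'$ from the second has mean
$$N^{-(j+j')/2}\;\mathbb E_\Phi\big[K_{j,N}(\operatorname{Re}Y)\,K_{j',N}(\operatorname{Im}Y)\big].$$
If $1\le j+j'\le A$, then by (9) this is within $O(n^{-A})$ of its uniform value, which is zero. If $j+j'>A$, it is $O(n^{-A})$ because every moment of $Y$ under $\Phi$ is bounded in $n$. ∎

## 7 Comparison to Previous Characterizations

The necessity proof in [12] uses the consistency of sizes $n$ and $n+1$ for all $n$. With two variables, a single comparison of pair marginals suffices.

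**Proposition 2.** *A two-variable MLN is projective if $P^{(n)}_\Phi{\downarrow}[2]=P^{(2)}_\Phi$ for one $n\ge3$.*

*Proof.* Define $v_i(x_3,\dots,x_n)=\prod_{a\ge3}f_{ix_a}$. Give these vectors the inner product with positive weights $\prod_{a\ge3}s_{x_a}\prod_{3\le a<b}f_{x_ax_b}$. The marginal probability of the 2-world $(i,j,l)$ is proportional to $s_is_jt_{ijl}\langle v_i,v_j\rangle$. So the hypothesis says that all $\langle v_i,v_j\rangle$ are equal, which gives $v_i=v_j$. Evaluating at $(p,\dots,p)$ yields $f_{ip}=f_{jp}$ for all $i,j,p$. By symmetry, $f$ is constant. ∎

The next examples show what happens when the hypotheses of Theorem 1 are weakened.

*Example 1 (Smaller queries).* For $k=2,3$, queries on $k-1$ objects do not suffice. For $k=2$, take $H=-M^2$ with one unary predicate. Its one-object marginal is uniform for every $n$.

For $k=3$, write $E(x,y)$ for $R(x,y)\oplus R(y,x)$, and give weight $1$ to $E(x,y)\oplus E(y,z)\oplus E(z,x)$. This MLN has degree three, so it is not projective. Its energy is unchanged by flipping a loop, by flipping both $R(a,b)$ and $R(b,a)$, and by flipping $R(a,b)$ for all $b\ne a$. These operations act transitively on 2-worlds, so the pair marginal is always uniform.

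*Example 2 (Only the given formulas).* Give weight $\log3$ to the single formula
$$\phi(x,y)=R(x,y)\wedge\big(R(y,x)\vee(C(x)\leftrightarrow C(y))\big).$$
If distinct objects $a,b$ agree on $C$, their four 2-tables have weights $1,3,3,9$, and $\phi(a,b)$ has conditional probability $12/16$. If they disagree, the weights are $1,1,1,9$ and the probability is $9/12$. The grounding $\phi(a,a)$ is $R(a,a)$, which also has probability $3/4$. So every grounding has probability $3/4$ at every domain size. Yet $f$ takes the values $16$ and $12$, and the MLN is not projective.

*Example 3 (Limits that are not positive).* Take $H=M^2$ with one unary predicate. The probability that the signs are not all equal is at most $\sum_{0<j<n}\binom nje^{-4j(n-j)}$. So the marginals of this non-projective MLN converge exponentially fast.

*Example 4 (Hard constraints).* Use binary predicates to encode labels $x_{ab}=-x_{ba}\in\mathbb Z_5$ for $a\ne b$. Take the uniform distribution subject to $x_{ab}+x_{bc}+x_{ca}\ne0$ for all distinct $a,b,c$. Setting $x_{ab}=1$ for $a<b$ satisfies the constraint. The maps $x_{ab}\mapsto ux_{ab}+y_a-y_b$ with $u\ne0$ preserve it and act transitively on the admissible 3-worlds. So the marginal on three objects is the same for all $n\ge3$.

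Projectivity would require all admissible 4-worlds to have equally many extensions to a fifth object. An extension is a vector $y\in\mathbb Z_5^4$ with $y_a-y_b\ne x_{ab}$ for all six pairs. By inclusion–exclusion, the number of extensions is a constant plus five times the number of 4-cycles with label sum zero. With $x_{1a}=0$ for all $a$, the choice $(x_{23},x_{34},x_{42})=(1,1,1)$ has no such cycle, while $(1,1,-1)$ has two. Hence this three-variable model is not projective.

## 8 Maximum Likelihood Learning

Suppose that a population of size $n$ follows $P^{(n)}_\Phi$. A learner observes random substructures of size $m\ge k$ and fits a $k$-variable MLN $\Psi$, treating each substructure as a complete world. The expected log-likelihood is
$$\mathcal L_n(\Psi)=\sum_\eta\big(P^{(n)}_\Phi{\downarrow}[m]\big)(\eta)\,\log P^{(m)}_\Psi(\eta).$$
The procedure is *Fisher consistent at size $n$* if $\Phi$ maximizes $\mathcal L_n$ among all $k$-variable MLNs. Projectivity implies this, which is one of its main motivations [5,12]. Since the likelihood only sees $k$-object statistics, Fisher consistency appears to be the weaker property.

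**Corollary 1.** *Fix $m\ge k\ge2$, and let $\Phi$ be a $k$-variable MLN over unary and binary predicates. If $\Phi$ is an RBM, the procedure is Fisher consistent at every size $n\ge m$. Otherwise it is Fisher consistent at only finitely many sizes.*

*Proof.* By Lemma 1, the energies on $m$-worlds are exactly the sums $\sum_{|S|=k}g(\eta{\downarrow}S)$ with $g$ isomorphism-invariant. The function $\mathcal L_n$ is concave in $g$. Its derivative at $\Phi$ in a direction $g'$ is $\binom mk$ times the difference of the means of $g'$ under $P^{(n)}_\Phi{\downarrow}[k]$ and $P^{(m)}_\Phi{\downarrow}[k]$. So $\Phi$ is a maximizer exactly when these two exchangeable distributions coincide. Now apply Theorem 1. ∎

The learner here may use all $k$-variable formulas. A learner who fits only the single weight in Example 2 recovers $\log3$ at every size. The corollary also does not concern likelihoods that account for the true population size, for which projectivity is not required [17].

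## 9 Conclusion

Over unary and binary predicates, a $k$-variable MLN whose $k$-object queries are independent of the domain size is already a Relational Block Model. Restricting attention to small queries therefore gives no new models, either for inference or for Fisher consistent learning from sub-samples. Allowing a polynomially small error does give new models, at every polynomial rate.

Three questions remain. We do not know whether queries on fewer than $k$ objects suffice when $k\ge4$. We have shown that $\alpha_k$ is optimal only for $k=2,3,4,8$. For predicates of arity $r\ge3$, Lemma 5 shows that stable $k$-object marginals force the degree below $2r$, but it does not settle the degrees strictly between $r$ and $2r$.

## Appendix

### A.1 Proof of Lemma 4 (Degree three)

We keep the notation of Lemma 3. Let $I_{ab}$ be the operator that integrates out $U_{ab}$, and put
$$g=g_3(\omega{\downarrow}[3]),\qquad\kappa_{abv}=(1-I_{av})(1-I_{bv})\,g_3(\omega{\downarrow}\{a,b,v\}).$$
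The variables $\kappa_{abv}$ are bounded and identically distributed. We distinguish three cases.

**Case 1: $\psi_{3,[t]}\ne0$ for some $t\le2$.** The claim follows from (4) and (5).

**Case 2: $\kappa_{123}\ne0$.** We reveal the objects one at a time and bias each of them towards a larger value of $G$.

Let $\xi_v=(U_v,(U_{av})_{a<v})$ be the variables revealed at step $v$, and put
$$\Delta_v=\mathbb E[G\mid\mathcal F_{[v]}]-\mathbb E[G\mid\mathcal F_{[v-1]}],\qquad\rho_v=1+\tfrac14\big(\operatorname{sgn}\Delta_v-\mathbb E[\operatorname{sgn}\Delta_v\mid\mathcal F_{[v-1]}]\big).$$
Then $\rho_v\in[\frac12,\frac32]$ and $\mathbb E[\rho_v\mid\mathcal F_{[v-1]}]=1$. Let $\mathbb E_v$ denote expectation under the probability measure with density $\rho_1\cdots\rho_v$. These measures leave the law of $U_\emptyset$ unchanged, so $\mathbb E[G\mid U_\emptyset]$ still has mean zero under them. Also, $\mathbb E[\rho_v\Delta_v\mid\mathcal F_{[v-1]}]=\frac14\mathbb E[\,|\Delta_v|\mid\mathcal F_{[v-1]}]$. By Jensen's inequality,
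$$\log\mathbb Ee^G\ \ge\ \mathbb E_nG-n\log\tfrac32\ =\ \tfrac14\sum_{v=1}^n\mathbb E_{v-1}|\Delta_v|-n\log\tfrac32.\tag{10}$$
By (4), it remains to show that $\mathbb E_{v-1}|\Delta_v|\ge cv$ for $3\le v\le n$, with $c>0$ independent of $v$ and $n$.

Condition on $\mathcal F_{[v-1]}$ and $U_v$. Under $\mathbb E_{v-1}$, the variables $U_{av}$ with $a<v$ remain independent and uniform. The increment $\Delta_v$ is a sum of terms involving at most two of them. The only terms involving two are $g_3(\omega{\downarrow}\{a,b,v\})$ with $a<b<v$. So the Hoeffding decomposition of $\Delta_v$ in these variables has parts of orders $0$, $1$ and $2$, and the part of order $2$ is
$$W_v=\sum_{a<b<v}\kappa_{abv}.$$

Consider the averaging operator $T_\theta=\prod_{a<v}(\theta+(1-\theta)I_{av})$, for $\theta\in[0,1]$. It is an $L^1$ contraction, and it multiplies the part of order $j$ by $\theta^j$. Hence $W_v=2(T_1-2T_{1/2}+T_0)\Delta_v$, and
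$$\mathbb E_{v-1}|W_v|\le8\,\mathbb E_{v-1}|\Delta_v|.\tag{11}$$

Under the same conditioning, a product of variables $\kappa_{abv}$ has mean zero if some index smaller than $v$ occurs only once. Therefore
$$\mathbb E_{v-1}W_v^4=O(v^4),\qquad\mathbb E_{v-1}W_v^2=\sum_{a<b<v}\mathbb E_{v-1}\kappa_{abv}^2\ \ge\ \tfrac14\tbinom{v-1}2\,\mathbb E\kappa_{123}^2.$$
For the last inequality, note that $\kappa_{abv}^2$ depends only on $U_\emptyset,\xi_a,\xi_b,\xi_v$. Bound $\rho_a$ and $\rho_b$ below by $\frac12$, and integrate out $\xi_v,\xi_{v-1},\dots,\xi_1$ in that order. Each remaining factor $\rho$ integrates to one.

Now (1) gives $\mathbb E_{v-1}|W_v|\ge c'v$. Together with (10) and (11), this settles the case.

**Case 3: $\mathbb E[g\mid\mathcal F_{[2]}]=0$ and $\kappa_{123}=0$.** We show that some world has energy of order $n^3$.

By symmetry, both identities hold for every ordering of $1,2,3$. Fix a value of $U_\emptyset$ for which they hold and for which $g$ is not almost surely zero. All expectations below are conditional on this value.

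Let $p_a=p(U_a)$ have mean zero. Let $q_{ab}=q(U_a,U_b,U_{ab})$ be symmetric in $a,b$, with $I_{ab}q_{ab}=0$. Assume that $|p|,|q|,|\delta|,|\varepsilon|\le1$. Then
$$\prod_{a\le n}(1+\delta p_a)\prod_{a<b\le n}(1+\varepsilon q_{ab})$$
is a probability density, and its marginal on any three objects has the same form. Let $J(\delta,\varepsilon)$ be the mean of $g$ under this density.

Expand the product for $n=3$. Terms with two or more factors $q$ contribute nothing, by the second identity. Terms that omit an object contribute nothing, by the first. So
$$J(\delta,\varepsilon)=\delta^3\,\mathbb E[g\,p_1p_2p_3]+3\varepsilon\delta\,\mathbb E\big[g\,q_{12}\,p_3\,(1+\delta p_1)(1+\delta p_2)\big].$$

Suppose that $J\le0$ for all choices. Taking $\varepsilon=0$ and both signs of $\delta$ gives $\mathbb E[g\,p_1p_2p_3]=0$. Taking both signs of $\varepsilon$ and then letting $\delta\to0$ gives $\mathbb E[g\,q_{12}\,p_3]=0$. By scaling and the first identity, these equalities hold for all bounded $p$, whether centred or not.

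Since $g$ is symmetric, polarizing the first equality shows that $g$ is orthogonal to all products $p(U_1)p'(U_2)p''(U_3)$. Hence $I_{12}I_{13}I_{23}\,g=0$.

Next let $B=(1-I_{12})I_{13}I_{23}\,g$, which is symmetric in $U_1,U_2$. For bounded $\chi=\chi(U_1,U_2,U_{12})$, let $q_{12}$ be the symmetrization of $(1-I_{12})\chi$. Then $\mathbb E[B\chi p_3]=\mathbb E[g\,q_{12}\,p_3]=0$ for all bounded $p$, so $B=0$.

By symmetry and the second identity, every term in the expansion
$$g=\prod_{e\in\{12,13,23\}}\big(I_e+(1-I_e)\big)\,g$$
now vanishes. This contradicts the choice of $U_\emptyset$.

So $J>0$ for some choice of $p,q,\delta,\varepsilon$. Under the corresponding density, the mean energy is $J\binom n3+O(n^2)$. Hence
$$\log Z(n)\ge\max_\omega H(\omega)\ge J\tbinom n3-O(n^2),$$
which exceeds $\sigma\binom n2+n^2$ for large $n$. ∎
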